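# Uncapped Extrapolation in Block Coordinate Descent with Applications to Nesterov's Method on Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block prox-linear method of Xu and Yin converges when its extrapolation weights are capped by a constant $\delta_\omega<1$, but it is also run with $\delta_\omega=1$. This paper asks whether the cap can be removed. In general it cannot. We give a quartic multiconvex problem on which the objective decreases strictly while the iterates accumulate on a whole circle of points with Łojasiewicz exponent $1/2$. The cause is the lag between the blocks of a Gauss–Seidel sweep. We then show that Nesterov's weights need extra damping only in proportion to this lag. For an analytic loss and convex semialgebraic regularizers, bounded iterates then have finite length, whatever the Łojasiewicz exponent. The same argument shows that every bounded solution of $\ddot x+\frac3t\dot x+\nabla f(x)=0$ converges, with energy gap $o(t^{-2})$, for every real analytic $f$, convex or not.

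**Key words.** block multiconvex, block coordinate descent, extrapolation, vanishing damping, Łojasiewicz inequality, Lipschitz selection

**AMS subject classifications.** 90C26, 90C30, 65K05, 34D05, 32B20

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ F(x)\equiv f(x_1,\dots,x_s)+\sum_{i=1}^s r_i(x_i),\tag{1.1}$$

where $f$ is smooth and each $r_i$ is proper, closed, and convex. The function $f$ is *block multiconvex* if it is convex in each block separately. Write

$$f_i^k(x_i)=f(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\dots,x_s^{k-1}),\qquad v^k=x^k-x^{k-1},\qquad \hat x^k=x^k+\omega_kv^k .$$

Starting from $x^{-1}=x^0\in\operatorname{dom}F$, the prox-linear method of Xu and Yin [17] computes, for $i=1,\dots,s$,

$$x_i^k=\operatorname*{argmin}_{x_i}\ \langle\nabla f_i^k(\hat x_i^{k-1}),x_i\rangle+\frac{L_i}2\|x_i-\hat x_i^{k-1}\|^2+r_i(x_i).\tag{1.2}$$

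We keep the $L_i$ fixed and rescale the blocks so that $L_i=1$. The weights of [17] are then

$$\omega_k=\min(\hat\omega_k,\delta_\omega),\qquad \hat\omega_k=\frac{t_k-1}{t_{k+1}},\qquad t_0=1,\quad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2 .\tag{1.3}$$

Their safeguard (M1) repeats a sweep without extrapolation if it fails to lower $F$. Their analysis rests on the inequality

$$F(x^{k+1})+\tfrac12\|v^{k+1}\|^2\le F(x^k)+\tfrac12\omega_k^2\|v^k\|^2,\tag{1.4}$$

which gives sufficient decrease when $\delta_\omega<1$.

The experiments in [17] use $\delta_\omega=0.9999$ and, for matrix completion, $\delta_\omega=1$. Since (1.4) still holds and (M1) still enforces descent, it is natural to ask whether the cap is needed at all.

The answer depends on the *lag* $e^k$ of the sweep, defined by

$$e_i^k=\nabla_{x_i}f(x^k)-\nabla f_i^k(x_i^k).$$

This is the change in a block's gradient caused by the blocks updated after it. It vanishes when $s=1$. Algorithm 1 replaces the cap by a rule based on the lag.

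> **Algorithm 1.** Block prox-linear method with lag-dependent weights.
>
> **Initialization:** choose $x^{-1}=x^0$ and $K>0$; set $\tau_0=1$.
>
> **for** $k=1,2,\dots$ **do**
> 1. Compute $x^k$ by (1.2) with $\omega_{k-1}=1-1/\tau_{k-1}$.
> 2. If this sweep violates (1.4), or if any chosen restart test fires, set $\tau_{k-1}=1$ and recompute $x^k$.
> 3. Set $\tau_k=\min\{\tau_{k-1}+\frac13,\ \max(1,K\|v^k\|/\|e^k\|)\}$, where the ratio is $\infty$ if $e^k=0$.

The standard proofs of whole-sequence convergence use the Kurdyka–Łojasiewicz (KL) inequality as in [1]. For extrapolated block methods they keep a fixed margin in the weights [17, 18, 14, 9], as does the recent adaptive method [19]. Pock and Sabach [14] report good results with weights tending to one, outside their theory. Li and Lin [11] allow such weights by adding a step without extrapolation to each iteration.

For one convex block, (1.2) with weights $\hat\omega_k$ is FISTA [3]. Convergence of the iterates with these weights was proved in 2025 [4, 10]. The continuous model [16] is

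$$\ddot x+\frac\alpha t\,\dot x+\nabla f(x)=0,\tag{1.5}$$

with $\alpha=3$. Rates beyond $t^{-2}$ are known for convex $f$ under flatness and growth conditions [2]. Vanishing damping for nonconvex $f$ was studied in [5]. For analytic $f$, Haraux and Jendoubi [8] proved convergence with damping $t^{-\beta}$, where $\beta<1$ is restricted by the Łojasiewicz exponent. We know of no earlier result covering (1.5) for all analytic $f$.

**1.1. Contributions.** Theorem 3.1 shows that the convergence theorem of [17] fails at $\delta_\omega=1$, even for a quartic polynomial with KL exponent $1/2$ at the limit points.

Theorem 2.4 shows that, for analytic $f$ and semialgebraic $r_i$, every bounded run of Algorithm 1 with suitable $L_i$ has finite length and converges to a critical point. Its objective gap is at most $C(1-\omega_k)^{2+\nu}$ for some $\nu>0$. Theorem 2.5 is the corresponding result for (1.5), in the optimal range $\alpha>2$.

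The main tool, Lemma 2.2, replaces the vector $x-x^*$ of convex analysis. Testing an equation of motion against a vector field adapted to an analytic potential is an idea from the instability theory of equilibria; see [13]. Our construction uses the selection theorem of Fefferman and Shvartsman [7].

**1.2. Applications.** Two cases have no lag.

*Convex problems.* Examples are sparse logistic regression and nuclear norm regularized least squares. On these, bounded runs of FISTA have finite length and objective error $O(k^{-2-\nu})$.

*Nonconvex problems with a simultaneous update.* One may treat all factors of a nonnegative tensor factorization or completion as a single block. Algorithm 1 is then Nesterov's method with adaptive restart, in the sense of [12]. Its bounded runs converge without a cap or periodic restarts.

**1.3. Organization.** Section 2 gives the convergence results, section 3 the counterexample, and section 4 the conclusions. Two proofs are deferred to Appendix A.

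## 2. Convergence analysis

Let $\{x^k\}$ be generated by (1.2) with $\omega_k\in[0,1)$, and put $\tau_k=1/(1-\omega_k)$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Assumption 1.** The function $f$ is real analytic on $\mathbb R^n$, and the $r_i$ are semialgebraic. All $x^k$ and $\hat x^k$ lie in a compact box $\mathcal B$. For some $\Lambda\ge1$,

$$(1-\Lambda)I\preceq\nabla^2_{x_ix_i}f\preceq I\quad\text{on }\mathcal B,\qquad i=1,\dots,s.$$

**Assumption 2.** Inequality (1.4) holds for all $k$, and there are $\alpha>1+\Lambda$ and $C_0$ such that

$$\tau_{k+1}\le\tau_k+\frac1\alpha+\frac{C_0}{\tau_k},\tag{2.1}$$

$$\|e^k\|\le C_0(1-\omega_k)\|v^k\|.\tag{2.2}$$

*Remark 2.1.* For block multiconvex $f$ one may take $\Lambda=1$, and (1.4) follows from [17, (2.8)]. For general $f$ one may take $\Lambda<2$ as soon as each $L_i$ strictly exceeds the norm of its block Hessian on $\mathcal B$. In that case (1.4) holds whenever $\omega_k=0$, by the descent lemma and the strong convexity of (1.2).

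Since $\|e^k\|\le C\|v^k\|$ always holds, Algorithm 1 satisfies Assumption 2 with $\alpha=3$ in both cases. The weights $\hat\omega_k$ satisfy (2.1) with $\alpha=3$, because $t_{k+1}-t_k=\frac12+\frac1{8t_k}+O(t_k^{-3})$. Capped weights satisfy both (2.1) and (2.2).

**2.1. Preliminary result.** We first write the method as an equation of motion.

**Lemma 2.1.** *Under Assumptions 1 and 2, the energy $E_k=F(x^k)+\frac12\|v^k\|^2$ satisfies*

$$E_k-E_{k+1}\ge\Big(\frac1{\tau_k}-\frac1{2\tau_k^2}\Big)\|v^k\|^2\ge\frac{\|v^k\|^2}{2\tau_k}.\tag{2.3}$$

*There are vectors $h^k$ and symmetric matrices $G^k$ with $\|G^k\|\le\Lambda$ such that*

$$h^k-G^k(v^k-v^{k-1})\in\partial F(x^k),\tag{2.4}$$

$$\|h^k\|\le C\Big(\frac{\|v^k\|}{\tau_k}+\frac{\|v^{k-1}\|}{\tau_{k-1}}\Big),\qquad \|G^k-G^{k-1}\|\le C\sum_{j=k-2}^k\|v^j\|.$$

*Proof.* Inequality (2.3) restates (1.4). Let $G^k$ be block diagonal, with blocks

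$$I-\int_0^1\nabla^2f_i^k\big(\hat x_i^{k-1}+t(x_i^k-\hat x_i^{k-1})\big)\,dt .$$

Optimality in (1.2) gives $e^k-G^k(x^k-\hat x^{k-1})\in\partial F(x^k)$. Since $x^k-\hat x^{k-1}=v^k-v^{k-1}+v^{k-1}/\tau_{k-1}$, this is (2.4) with $h^k=e^k-G^kv^{k-1}/\tau_{k-1}$. The bounds follow from (2.2) and the Lipschitz continuity of $\nabla^2f$ on $\mathcal B$. ∎

**2.2. An averaged Łojasiewicz inequality.** In this subsection only the analyticity of $f$ and the convexity and semialgebraicity of the $r_i$ are used. Put

$$\Omega_\rho=\{x\in\mathcal B:F(x)\le\rho^2\}.$$

For a finite sequence $y$, write $\Delta y^k=y^k-y^{k-1}$ and $|y|=(\sum_k\|y^k\|^2)^{1/2}$.

For a quadratic form, $w=x$ satisfies Euler's identity $\langle\nabla F(x),w\rangle=2F(x)$. The next lemma gives a substitute along any path, with essentially the same constants. It is proved in Appendix A.

**Lemma 2.2 (test sequence).** *For every $\varepsilon>0$ there are $\eta,\bar\rho>0$ with the following property. If $0<\rho\le\bar\rho$, $T\ge1$, and $y^0,\dots,y^T\in\Omega_\rho$, then there are vectors $w^0,\dots,w^T$ such that*

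$$\|w^k\|\le\rho^\eta,\qquad\langle g,w^k\rangle\ge2F(y^k)-\varepsilon\rho^2\quad\forall g\in\partial F(y^k),\tag{2.5}$$

$$|\Delta w|\le(1+\varepsilon)|\Delta y|+\varepsilon\rho\sqrt T+2\rho^\eta/\sqrt T.\tag{2.6}$$

It follows that a weakly damped motion must hold a definite share of its energy as kinetic energy.

**Lemma 2.3.** *Let $\Lambda\ge1$, $0<\kappa<2/(1+\Lambda)$, and $C_1>0$. There are $\varepsilon,\eta,c,\bar\rho>0$ with the following property. Let $0<\rho\le\bar\rho$ and $y^0,\dots,y^T\in\Omega_\rho$. Suppose that, for $k=1,\dots,T$,*

$$g^k:=h^k-G^k(u^k-u^{k-1})\in\partial F(y^k),\qquad F(y^k)+\tfrac12a_k^2\ge(1-\varepsilon)\rho^2,$$

*where $G^k$ is symmetric and $\|G^k\|\le\Lambda$. If $V\ge0$ satisfies*

$$|u|,\ |a|,\ |\Delta y|\le V\sqrt T,\qquad|\Delta G|\le C_1V\sqrt T,\qquad\sum_k\|h^k\|\le C_1(V+TV^2),$$

*then $V^2\ge\min\{\kappa\rho^2,\ cT^2\rho^{4-2\eta}\}$.*

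*Proof.* Choose $\varepsilon$ with $(1+\Lambda)\kappa+(7+2\Lambda)\varepsilon<2$, and take $w^k$ from Lemma 2.2. Assume $V^2<\kappa\rho^2$, so that $V<\rho$. Let

$$\chi_k=\min\Big\{1,\frac k{\varepsilon T},\frac{T+1-k}{\varepsilon T}\Big\},\qquad W^k=\chi_kw^k,\qquad W^{T+1}=0.$$

Then $W^0=0$ and $\sum_k\chi_k\ge(1-2\varepsilon)T$. By (2.5),

$$\sum_{k=1}^T\langle g^k,W^k\rangle\ge\sum_{k=1}^T\chi_k\big((2-3\varepsilon)\rho^2-a_k^2\big)\ge(2-7\varepsilon)T\rho^2-TV^2 .$$

By (2.6), $|\Delta W|\le(V+2\varepsilon\rho)\sqrt T+C\rho^\eta/\sqrt T$. Set $G^0=G^1$ and $G^{T+1}=G^T$. Summation by parts and the Cauchy–Schwarz inequality give

$$\begin{aligned}\sum_{k=1}^T\langle g^k,W^k\rangle&=\sum_{k=0}^T\langle u^k,G^{k+1}W^{k+1}-G^kW^k\rangle+\sum_{k=1}^T\langle h^k,W^k\rangle\\&\le\Lambda TV^2+2\Lambda\varepsilon T\rho^2+C\rho^\eta(V+T\rho^2).\end{aligned}$$

Hence

$$\big[2-(1+\Lambda)\kappa-(7+2\Lambda)\varepsilon-C\rho^\eta\big]T\rho^2\le C\rho^\eta V.$$

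For small $\rho$ the bracket is bounded below by a positive constant, which proves the claim. ∎

**2.3. Global convergence and rate.**

**Theorem 2.4 (global convergence).** *Under Assumptions 1 and 2, $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a critical point $\bar x$ of (1.1). There are $C,\nu>0$ such that*

$$F(x^k)-F(\bar x)+\tfrac12\|v^k\|^2\le C(1-\omega_k)^{2+\nu}\qquad\forall k.$$

*Proof.* The energy is nonincreasing and bounded below. Subtract a constant from $F$ so that $E_k\to0$. If some $E_k$ is zero, then (2.3) shows that the sequence is eventually constant, and we may go to Step 3. So assume that $E_k>0$ for all $k$.

Fix $\kappa$ with $2/\alpha<\kappa<2/(1+\Lambda)$. Suppose that $p$ is large and that

$$\tau_k\ge T/4\quad(p\le k\le p+T),\qquad E_{p+T}\ge(1-\varepsilon)E_p.\tag{2.7}$$

By Lemma 2.1, the hypotheses of Lemma 2.3 hold with

$$\rho^2=E_p,\quad y^k=x^{p+k},\quad u^k=v^{p+k},\quad a_k=\|u^k\|,\quad TV^2=\sum_{k=p}^{p+T}\|v^k\|^2,$$

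and with $C_1$ independent of $p$ and $T$. Choose $b<\frac12$ such that $b>1/(\alpha\kappa)$ and $2b\ge1-\eta$. Then (2.7) implies

$$\frac1T\sum_{k=p}^{p+T}\|v^k\|^2\ge\min\{\kappa E_p,\ cT^2E_p^{1+2b}\}.\tag{2.8}$$

*Step 1: the sequence $\Theta_k=\tau_kE_k^b$ is bounded.* Suppose not. Let $q\to\infty$ through indices with $\Theta_q=\max_{k\le q}\Theta_k$. Then $\tau_q\to\infty$, and $\tau_k\le\tau_q$ for $k\le q$.

Put $T=\lfloor\delta\tau_q\rfloor$ and $p=q-T-1$, where $\delta>0$ is small and fixed. By (2.1), the increments of $\tau_k$ are bounded above. Thus $p\ge q/2$, and $\tau_k\ge\tau_q/2$ on $[p,q]$. Using (2.1) again gives $\tau_p/\tau_q\ge1-\delta/\alpha-o(1)$. Since $\Theta_p\le\Theta_q$,

$$\frac{E_q}{E_p}\ge\Big(\frac{\tau_p}{\tau_q}\Big)^{1/b}\ge1-\frac\delta{\alpha b}-o(1).\tag{2.9}$$

So (2.7) holds if $\delta$ is small enough. Also $TE_p^b\ge\delta\Theta_q/2\to\infty$, so the minimum in (2.8) is $\kappa E_p$. By (2.3),

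$$E_p-E_q\ge\frac{1-o(1)}{\tau_q}\,T\kappa E_p=(\delta\kappa-o(1))E_p .$$

This contradicts (2.9), because $\kappa>1/(\alpha b)$.

*Step 2: the length is finite.* Let $\theta=\frac12+b<1$ and $Q_k=\tau_k^2E_k^\theta$. We divide a tail of the sequence into consecutive windows $[p,p')$. Given $p$, put $T=\lceil\tau_p\rceil$.

- If $\tau_k<\tau_p/2$ for some $k\in(p,p+T]$, let $p'$ be the first such $k$. Then $Q_{p'}\le Q_p/4$.
- Otherwise let $p'=p+T+1$, and call the window *complete*.

In both cases (2.1) gives $\tau_k\le C\tau_p$ on $[p,p']$. Hence

$$Q_{p'}\le CQ_p,\qquad\sum_{p\le k<p'}\tau_kE_k^\theta\le CQ_p .$$

On a complete window, either $E_p-E_{p'}\ge\varepsilon E_p$ or (2.7) holds. In both cases (2.3), (2.8), and Step 1 give

$$E_p-E_{p'}\ge c\min\{E_p,\tau_p^2E_p^{2\theta}\}\ge c\,\tau_p^2E_p^{2\theta}.$$

Thus $Q_p\le C(E_p-E_{p'})E_p^{-\theta}\le C\int_{E_{p'}}^{E_p}t^{-\theta}dt$, which is summable over complete windows. The other windows shrink $Q$ by a factor of at least 4, so $Q_p$ is summable over all windows. Therefore $\sum_k\tau_kE_k^\theta<\infty$. Finally,

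$$2\|v^k\|\le\frac{\|v^k\|^2}{\tau_kE_k^\theta}+\tau_kE_k^\theta\le\frac{2(E_k-E_{k+1})}{E_k^\theta}+\tau_kE_k^\theta,$$

and the right side is summable.

*Step 3: the limit.* We have $x^k\to\bar x$, and the subgradients in (2.4) tend to zero. Since the $r_i$ are closed and convex, $0\in\partial F(\bar x)$ and $F(\bar x)=\lim F(x^k)=0$. Step 1 gives the rate, with $2+\nu=1/b$. ∎

The continuous model needs neither convexity nor a safeguard. The proof is in Appendix A.

**Theorem 2.5.** *Let $f$ be real analytic on $\mathbb R^n$, and let $\alpha>2$. Every bounded solution of (1.5) on $[1,\infty)$ has finite length and converges to a critical point $\bar x$. For some $\nu>0$,*

$$f(x(t))-f(\bar x)+\tfrac12\|\dot x(t)\|^2=O(t^{-2-\nu}).$$

*Remark 2.2.* The statement fails at $\alpha=2$: for $f(x)=x^2/2$, the solution $\sin t/t$ has infinite length. In both theorems $\nu$ and the constants depend on the problem and the run, so there is no conflict with worst-case complexity bounds.

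## 3. Nonconvergence without the cap

We now show that condition (2.2) cannot be dropped.

**Theorem 3.1.** *There is an instance of (1.1) with four blocks, a block multiconvex quartic polynomial $f$, indicator functions $r_i$ of polyhedra, and coercive $F$, together with an initial point, for which (1.2)–(1.3) with $\delta_\omega=1$ behaves as follows.*

1. *Assumptions 1 and 2 hold, except for (2.2).*
2. *The values $F(x^k)$ decrease strictly, so (M1) never acts.*
3. *The limit points form a circle, and $F$ has KL exponent $1/2$ at each of them.*
4. *$\sum_k\|x^{k+1}-x^k\|^2=\infty$.*

*Remark 3.1.* Such an example needs degenerate blocks. If every $f_i^k$ is $\mu$-strongly convex, the proof of (1.4) gives $(1-\mu)\omega_k^2$ in place of $\omega_k^2$. This has the same effect as a cap.

**3.1. The objective.** Identify $\mathbb R^2$ with $\mathbb C$. Put $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$ and $z\wedge z'=\operatorname{Im}(\bar zz')$. For three blocks $z_j\in[-2,2]^2$ and a small fixed $\mu\in(0,\frac1{100}]$, let

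$$f_\mu(z)=z_1\wedge z_2+z_2\wedge z_3+z_3\wedge z_1+\frac\mu2\big(\langle z_1,z_2\rangle-1\big)^2 .$$

The first three terms are twice the signed area of a triangle. When its vertices move together, the lag produces a force perpendicular to their velocity. This force turns descent toward the unit circle into motion around it.

Let $\mathbf 1=(1,1,1)$ and $\mathcal C=\{\zeta\mathbf 1:|\zeta|=1\}$. Near $\mathcal C$ we may use the local coordinates

$$P=z_2-z_1,\qquad Q=z_3-z_1,\qquad R=\langle z_1,z_2\rangle-1,\qquad\arg z_1.$$

In these coordinates $f_\mu=P\wedge Q+\frac\mu2R^2$. Hence $|f_\mu|\le C\|\nabla f_\mu\|^2$ near $\mathcal C$.

Each block function is quadratic, with Hessian $0\preceq H_j\preceq\frac12I$. Near $\mathcal C$ the constraints are inactive. With $a=v^{k+1}-\omega_kv^k$, expansion of each block function about $\hat z_j^k$ gives

$$E_k-E_{k+1}=\frac{1-\omega_k^2}2\|v^k\|^2+\frac12\sum_{j=1}^3\Big(\langle(I-H_j)a_j,a_j\rangle+\omega_k^2\langle H_jv_j^k,v_j^k\rangle\Big).\tag{3.1}$$

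Here $\sum_j\langle H_jv_j^k,v_j^k\rangle=\mu\langle v_1^k,z_2^k\rangle^2+\mu\langle z_1^{k+1},v_2^k\rangle^2$.

**3.2. A drifting orbit.** Put $\sigma=1/t_k$. One sweep is an analytic map of $(z,v,\sigma)$ near $(\mathbf 1,0,0)$, with

$$\sigma^+=\frac{2\sigma}{\sigma+\sqrt{\sigma^2+4}}=\sigma+O(\sigma^2),\qquad\omega=\frac{2(1-\sigma)}{\sigma+\sqrt{\sigma^2+4}}=1-\tfrac32\sigma+O(\sigma^2).$$

Let $A_\mu$ be its linearization in $(z,v)$. This is the method with $\omega=1$ applied to the quadratic Taylor polynomial of $f_\mu$ at $\mathbf 1$, so it also obeys an identity of the form (3.1). Along any bounded orbit of $A_\mu$, the second differences therefore tend to zero. Thus 1 is the only possible eigenvalue on the unit circle.

For $\mu=0$ the map is complex linear. With $q=(\zeta-1)^2/\zeta$, its characteristic polynomial is

$$\zeta^3\det\begin{pmatrix}q&-\mathrm i&\mathrm i\\ \mathrm i\zeta&q&-\mathrm i\\-\mathrm i\zeta&\mathrm i\zeta&q\end{pmatrix}=(\zeta-1)^6-3\zeta^3(\zeta-1)^2-\mathrm i\zeta^4(\zeta-1).$$

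The root 1 is simple, and 0 is not a root. For small $\mu$, the real matrix $A_\mu$ is therefore invertible, and its eigenvalue 1 has algebraic multiplicity at most two.

The multiplicity is exactly two. One linearized orbit is the infinitesimal rotation $\mathrm i\mathbf 1$. Substitution shows that another is

$$\xi^k=(1,\,1,\,1+2\mathrm i\mu)+4\mathrm i\mu k\,\mathbf 1.\tag{3.2}$$

The sweep commutes with rotations, so we pass to the quotient by normalizing $z_1>0$. The center subspace is then spanned by the state (3.2) at $k=0$ and the $\sigma$-direction.

The center manifold theorem [15] gives a locally invariant $C^4$ surface $\mathcal W$ tangent to this subspace. It is constructed after cutting off the nonlinear terms, and it contains every full orbit of the cut-off map whose hyperbolic component is bounded. The cutoff keeps the line $\{(\mathbf 1,0,\sigma)\}$ invariant, so this line lies in $\mathcal W$.

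Use $u=z_1-1$ and $\sigma$ as coordinates on $\mathcal W$, and put $\lambda=|u|+|\sigma|$. The line above is $u=0$. By (3.2),

$$u^+=u(1+O(\lambda)),\qquad v_j=u(4\mathrm i\mu+O(\lambda)),\qquad f_\mu=u^2\phi,\qquad E=u^2\psi,$$

where $\phi$ and $\psi$ are $C^1$, $\phi(0,0)=2\mu$, and $\psi(0,0)=2\mu+24\mu^2$.

The orbit (3.2) has zero second difference and purely imaginary velocity. Hence the sum over $j$ in (3.1) is $O(u^2\lambda^2)$. The ratio $\frac12\|v\|^2/E$ tends to $12\mu/(1+12\mu)$ as $\lambda\to0$, and $1-\omega^2=3\sigma+O(\sigma^2)$. For small $u,\sigma>0$ we obtain

$$c\,\sigma E\le E-E^+\le\big(\tfrac12\sigma+CE\big)E.\tag{3.3}$$

Take any orbit in $\mathcal W$ that starts at a large time $m$ with small $u>0$. Since $E$ and $\sigma$ decrease, it stays in this neighborhood, with $u_k>0$. It has three further properties.

*It approaches $\mathcal C$.* Since $\sum\sigma_k=\infty$, (3.3) gives $E_k\to0$.

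*The objective decreases strictly.* Use $\epsilon=\sqrt E$ as a coordinate in place of $u$. Then $\sqrt{f_\mu}$ equals $\epsilon$ times a positive $C^1$ function of $(\epsilon,\sigma)$. Its change in one sweep is at most

$$-c(\epsilon-\epsilon^+)+C\epsilon\sigma^2\le-c\,\epsilon\sigma+C\epsilon\sigma^2<0.$$

*It turns infinitely often.* Suppose that $\sum E_k<\infty$. Since $\sigma_k\le2/(k+2)$, (3.3) then gives $E_k\ge c/k$, a contradiction. Thus $\sum u_k^2=\infty$, and so $\sum\|v^k\|^2=\sum u_k=\infty$. The argument of $z_1$ advances by $(4\mu+o(1))u_k$ per sweep. These increments are positive, tend to zero, and have infinite sum. Every point of $\mathcal C$ is therefore a limit point.

**3.3. Starting from rest.** The method must start with zero velocity at $k=0$. A fourth block will steer it onto $\mathcal W$.

Fix a large $m$. For small $u>0$, choose $z^{m-1}$ and $z^m$ so that the state at time $m$ is the point $(u,\sigma_m)$ of $\mathcal W$. Put $z^k=\mathbf 1$ for $k\le m-2$. For $1\le k\le m$, let $\varphi^k\in\mathbb C^3$ be the vector that must be added to the block gradients for sweep $k$ to produce $z^k$. Then $\varphi^k\to0$ as $u\to0$.

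Add a last block $y\in\mathbb R_+^m$, and set

$$f(z,y)=f_\mu(z)+\sum_{l=1}^my_l\big(1+\langle c_l,z\rangle\big),\qquad c_l\in\mathbb C^3 .$$

If all $c_l$ vanish, then $y_l^k=\max(0,y_l^0-D_k)$ for a fixed sequence $0=D_0<D_1<\cdots$. Choose $y_l^0\in(D_{l-1},D_l)$.

Now run the $y$-updates along the prescribed $z^k$, with $u$ and the $c_l$ small. The value $y_l^k$ is positive and affine in $c_l$ for $k<l$, and it is zero for $k\ge l$. The $z$-updates follow the prescribed path exactly when

$$\sum_{l\ge k}y_l^{k-1}c_l=\varphi^k,\qquad k=1,\dots,m.$$

At $u=0$ and $c_1=\dots=c_m=0$, the Jacobian of this system is triangular with positive diagonal. The implicit function theorem gives a solution with $c_l\to0$ as $u\to0$.

At $u=0$, the objective decreases strictly in each of the first $m$ sweeps. By continuity it does so for small $u$. From time $m$ on, $y=0$ and $z$ follows the orbit of section 3.2.

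For small $u$ we also have $1+\langle c_l,z\rangle\ge\frac12$ on the domain. Thus $F$ is coercive, and $\operatorname{dist}(0,\partial F)\ge\frac12$ wherever $y\ne0$. At $y=0$ and near $\mathcal C$, we have $F=f_\mu$ and $\operatorname{dist}(0,\partial F)\ge\|\nabla f_\mu\|$. This gives the exponent $1/2$. Item 1 follows from Remark 2.1, and Theorem 3.1 is proved. ∎

## 4. Conclusions

The cap in the method of Xu and Yin cannot simply be removed, even with their monotone safeguard. For analytic losses and convex semialgebraic regularizers, it can be replaced by damping proportional to the lag. When the lag is comparable to the step, this rule still acts as a cap. When there is no lag and (1.4) holds, Nesterov's weights suffice for every Łojasiewicz exponent.

Our results use fixed $L_i$, and $\nu$ is not explicit. The counterexample starts at a special point and approaches saddle points. We do not know whether the uncapped method can fail with two blocks, on an open set of initial points, or on nonnegative tensor factorization itself.

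## Appendix A. Proofs of Lemma 2.2 and Theorem 2.5

**A.1. Proof of Lemma 2.2.** We use the following case of [7, Theorem 1.1].

> **Finiteness principle.** Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that on every set of at most $2^n$ points there is a $\lambda$-Lipschitz selection. Then there is a $\gamma\lambda$-Lipschitz selection on the whole space, where $\gamma$ depends only on $n$.

Call a set or function *definable* if it is globally subanalytic. The graphs of $F$ and $\partial F$ over $\mathcal B$ are definable. We need these standard facts [6].

- Sets given by first-order formulas in definable sets are definable.
- A definable subset of $(0,1)$ that accumulates at 0 contains an interval $(0,\bar\rho)$.
- A definable family of nonempty sets has a definable selection.
- A bounded definable curve $\xi(\rho)$ has a convergent Puiseux expansion at $0^+$. Unless it is eventually zero, it has an order $b\ge0$, with $\|\xi\|\asymp\rho^b$ and $\rho\xi'=b\xi+o(\|\xi\|)$.

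Fix an integer $J$ with $44\gamma/\sqrt J\le\varepsilon/2$. Put $N=2^n+1$, $b_\ell=\ell/J$, and $\rho_\ell=\rho^{b_\ell}$ for $\ell=0,\dots,J$. For $\beta>0$ and $x\in\Omega_\rho$, define

$$\Gamma_J(x)=\{w:\ \|w\|\le\beta,\ \ \langle g,w\rangle\ge2F(x)-\varepsilon\rho^2\ \ \forall g\in\partial F(x)\}.$$

For $\ell=J-1,\dots,0$, let $\Gamma_\ell(x)$ be the set of $w$ with the following property. Whenever $\xi_1=x$ and $\xi_2,\dots,\xi_N\in\Omega_\rho$ lie within distance $\rho_\ell$ of $x$, there are $w_j\in\Gamma_{\ell+1}(\xi_j)$ with $w_1=w$ and

$$\|w_i-w_j-b_\ell(\xi_i-\xi_j)\|\le\frac2J\big(\|\xi_i-\xi_j\|+\rho_{\ell+1}\big)\qquad\forall i,j.\tag{A.1}$$

This recursion is modeled on the refinements of convex sets in [7]. The sets are compact and convex, and $\Gamma_\ell(x)\subset\Gamma_{\ell+1}(x)$. They grow with $\beta$ and depend definably on $(x,\rho,\beta)$. The proof consists of two claims.

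**Claim A.1.** *There is $\eta>0$ such that, for small $\rho$ and $\beta=\rho^\eta$, the set $\Gamma_0(x)$ is nonempty for every $x\in\Omega_\rho$.*

**Claim A.2.** *For such $\rho$ and $\beta$, one can choose $w^k\in\Gamma_J(y^k)$ satisfying (2.6).*

*Proof of Claim A.1.* Fix $\beta>0$. We show by downward induction on $\ell$ that every definable curve $x(\rho)\in\Omega_\rho$ satisfies

$$\rho x'(\rho)\in\Gamma_\ell(x(\rho))\quad\text{for all small }\rho.\tag{A.2}$$

Let $\ell=J$. Since the curve is bounded, $\rho x'\to0$. Put $\phi=F\circ x$. Every $g\in\partial F(x(\rho))$ is a Fréchet subgradient, so $\langle g,x'\rangle=\phi'$ wherever both derivatives exist.

If $\phi$ is eventually zero or has order at least 2, then $\rho\phi'-2\phi=o(\rho^2)$. If its order is less than 2, then $\phi\le\rho^2$ forces $\phi<0$, and so $\rho\phi'-2\phi>0$ for small $\rho$. This proves (A.2) for $\ell=J$.

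Suppose that (A.2) holds for $\ell+1$ and fails for $\ell$. Then there are definable curves $\xi_1=x,\xi_2,\dots,\xi_N$ that witness the failure for all small $\rho$. By induction, $w_j=\rho\xi_j'$ lies in $\Gamma_{\ell+1}(\xi_j)$. Each nonzero difference $\xi=\xi_i-\xi_j$ has order $b\ge b_\ell$.

- If $b\le b_{\ell+1}$, then $\|\rho\xi'-b_\ell\xi\|\le(1/J+o(1))\|\xi\|$.
- If $b>b_{\ell+1}$, then $\|\rho\xi'-b_\ell\xi\|=o(\rho_{\ell+1})$.

So (A.1) holds for small $\rho$, a contradiction.

It follows that, for fixed $\beta$ and all small $\rho$, every $\Gamma_0(x)$ is nonempty. Otherwise a definable curve of exceptions would contradict (A.2). The infimum of the admissible $\beta$ is thus a definable function of $\rho$ that tends to zero. It is eventually less than $\rho^\eta$ for some $\eta>0$. ∎

*Proof of Claim A.2.* Put $d_k=\|\Delta y^k\|+\rho$. For an interval $I=[p,q]$ with integer endpoints, write $|I|=q-p$ and $d(I)=\sum_{p<k\le q}d_k$.

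Split $[0,T]$ repeatedly into two parts, as equal as possible, down to unit intervals. This gives a tree in which each child has at least one third of its parent's length. Let $M_k$ be the largest value of $d(I)/|I|$ over tree intervals containing $[k-1,k]$. Doob's maximal inequality gives $|M|\le2|d|$.

Let $\mathcal P_\ell$ consist of the maximal tree intervals with $d(I)\le\rho_\ell$ or $|I|=1$. These partitions are nested, and $\mathcal P_J$ consists of unit intervals. If $I\in\mathcal P_\ell$ is not the root, its parent has $d$-value greater than $\rho_\ell$. Hence

$$\rho_\ell\le3|I|M_k\qquad\text{whenever }[k-1,k]\subset I.\tag{A.3}$$

At the endpoints of $\mathcal P_0$, choose any $w^k\in\Gamma_0(y^k)$. Suppose that $w^k\in\Gamma_\ell(y^k)$ has been chosen at the endpoints of $\mathcal P_\ell$. Let $I=[p,q]\in\mathcal P_\ell$ be an interval that is subdivided in $\mathcal P_{\ell+1}$. Then $d(I)\le\rho_\ell$.

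Give distinct integers $j,k\in I$ the distance $\|y^j-y^k\|+\rho_{\ell+1}$. Assign the set $\Gamma_{\ell+1}(y^k)-b_\ell y^k$ to each $k\ne p$, and the single point $w^p-b_\ell y^p$ to $p$. By (A.1), the finiteness principle applies. It yields

$$U^k=w^p+b_\ell(y^k-y^p)+R^k\in\Gamma_{\ell+1}(y^k),$$

where $R^p=0$ and $R$ is $\lambda$-Lipschitz with $\lambda=2\gamma/J$. The same argument at $q$ yields

$$\tilde U^k=w^q+b_\ell(y^k-y^q)+\tilde R^k\in\Gamma_{\ell+1}(y^k),\qquad\tilde R^q=0.$$

At the endpoints of $\mathcal P_{\ell+1}$ in $I$, set

$$w^k=(1-\pi_k)U^k+\pi_k\tilde U^k,\qquad\pi_k=(k-p)/|I|.$$

This keeps $w^p$ and $w^q$, and $w^k\in\Gamma_{\ell+1}(y^k)$ by convexity.

Let $I'\subset I$ belong to $\mathcal P_{\ell+1}$. By (A.3), the difference quotient of $(1-\pi)R+\pi\tilde R$ across $I'$ has norm at most

$$\lambda\,\frac{d(I')+\rho_{\ell+1}}{|I'|}+\lambda\,\frac{d(I)+2\rho_{\ell+1}}{|I|}\le11\lambda M_k\qquad\text{for }[k-1,k]\subset I'.$$

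Let $P_\ell$ be the orthogonal projection that averages a sequence of increments over each interval of $\mathcal P_\ell$. Put $D_\ell=P_{\ell+1}-P_\ell$. The construction gives

$$D_\ell\Delta w=b_\ell D_\ell\Delta y+\zeta_\ell,\qquad|\zeta_\ell|\le11\lambda|M|\le44\gamma|d|/J .$$

Each $\zeta_\ell$ lies in the range of $D_\ell$, and these ranges are mutually orthogonal. The $J$ errors therefore add in squares, which is what makes the constant $\gamma$ harmless. Since $0\le b_\ell\le1$,

$$|\Delta w|\le|P_0\Delta w|+|\Delta y|+44\gamma|d|/\sqrt J .$$

If $\mathcal P_0$ consists of the root alone, then $|P_0\Delta w|\le2\rho^\eta/\sqrt T$. Otherwise (A.3) with $\rho_0=1$ gives $|P_0\Delta w|\le12\rho^\eta|d|$, which is at most $\varepsilon|d|/2$ for small $\rho$. As $|d|\le|\Delta y|+\rho\sqrt T$, inequality (2.6) follows. ∎

**A.2. Proof of Theorem 2.5.** Put $z=\dot x$ and $E=f(x)+\frac12\|z\|^2$, so that $\dot E=-\frac\alpha t\|z\|^2$. Subtract a constant from $f$ so that $E\to0$. We may assume that $E>0$, since otherwise $x$ is eventually constant. Fix $\Lambda>1$ and $\kappa$ with

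$$2\Lambda/\alpha<\kappa<2/(1+\Lambda).$$

Rescaling time preserves $\alpha$ and multiplies $f$ by a positive constant. We may therefore assume that $\|\nabla^2f\|\le\beta^2$ on a box containing the trajectory, with $\beta$ as small as we wish. Differentiating (1.5) gives

$$\ddot z+\frac\alpha t\dot z+\Big(\nabla^2f(x)-\frac\alpha{t^2}I\Big)z=0.\tag{A.4}$$

Let $I=[p,q]$, where $p$ is large, $q=p+T+2$, and $T$ is an integer with $1/\beta\le T\le p$. In $L^2(I)$ we have the interpolation inequality $\|\dot z\|\le C(\beta\|z\|+\beta^{-1}\|\ddot z\|)$, with an absolute constant. Together with (A.4), it gives $\|\dot z\|+\|\ddot z\|\le C\beta\|z\|$ in $L^2(I)$.

Put $p_k=p+1+k$, and define

$$y^k=x(p_k),\qquad u^k=z(p_k+\tfrac12),\qquad a_k=\|z(p_k)\|,\qquad TV^2=\Lambda\int_I\|z\|^2.$$

On a unit interval, $\sup\|z\|^2\le\int(\|z\|^2+2\|z\|\|\dot z\|)$. So for small $\beta$ we have $|u|,|a|,|\Delta y|\le V\sqrt T$. In the same way, $m_k=\sup_{|t-p_k|\le1/2}(\|z\|+\|\dot z\|)$ satisfies $|m|\le CV\sqrt T$.

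Let $H^k=\nabla^2f(y^k)$. For $|t-p_k|\le\frac12$, (A.4) reads $\ddot z+H^kz=O(m_k^2+m_k/p)$. Variation of constants gives

$$u^k-u^{k-1}=S(H^k)\dot z(p_k)+O(m_k^2+m_k/p),\qquad S(\lambda)=\frac{2\sin(\sqrt\lambda/2)}{\sqrt\lambda}.$$

The function $S$ is entire, and $S(0)=1$. For small $\beta$, the matrices $G^k=S(H^k)^{-1}$ thus satisfy $\|G^k\|\le\Lambda$ and $|\Delta G|\le C|\Delta y|$. By (1.5),

$$\nabla f(y^k)=h^k-G^k(u^k-u^{k-1}),\qquad\sum_k\|h^k\|\le C(V+TV^2).$$

Lemma 2.3 now applies with $\rho^2=E(p)$, provided that $E(q)\ge(1-\varepsilon)E(p)$.

Choose $b<\frac12$ with $b>\Lambda/(\alpha\kappa)$ and $2b\ge1-\eta$. Suppose that $tE(t)^b$ is unbounded. Let $q\to\infty$ through times at which it attains its running maximum, and take $T=\lfloor\delta q\rfloor$ with $\delta$ small and fixed. Then

$$E(q)/E(p)\ge(p/q)^{1/b}\ge1-\delta/b-o(1).$$

Since $TE(p)^b\to\infty$, Lemma 2.3 gives $V^2\ge\kappa E(p)$. Therefore

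$$E(p)-E(q)\ge\frac\alpha q\int_I\|z\|^2\ge\big(\alpha\kappa\delta/\Lambda-o(1)\big)E(p),$$

which contradicts the choice of $b$. Hence $E(t)=O(t^{-2-\nu})$ with $2+\nu=1/b$.

By the Cauchy–Schwarz inequality,

$$\int_t^{2t}\|z\|\le Ct\sqrt{E(t)}=O(t^{-\nu/2}).$$

Summing over dyadic intervals shows that the length is finite, so $x(t)\to\bar x$. The velocity is integrable and has bounded derivative, so it tends to zero. Thus $f(\bar x)=\lim E=0$, and (1.5) forces $\nabla f(\bar x)=0$. ∎
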